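# Stable Recovery of Images with Edges by Multi-Phase Orthonormal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-phase compressive sensing selects each batch of measurements after seeing the earlier ones. It has been proposed for magnetic resonance imaging (MRI), largely on empirical grounds. We determine its value for two-dimensional cartoon images, which are $C^\beta$ away from well-separated closed $C^\beta$ curves and jump by at least a fixed amount across them. The task is *stable* recovery: any fixed image within $L^2$ distance $\delta$ of a cartoon must be recovered with error $O(\delta)$, with probability at least $2/3$.

For every integer $\beta\ge2$, one phase of Fourier sampling has sample complexity $\Theta(\delta^{-2})$. With $O(\log(1/\delta))$ phases the complexity is $\Theta(\delta^{-2/\beta})$, in every orthonormal measurement basis. For $\beta=2$ and every fixed number $P$ of phases, the Fourier sample complexity is
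$$\delta^{-1-3/(4^P-1)}$$
up to logarithmic factors. The Fourier lower bounds cover all randomized choices of integer frequencies and all decoders. We count measurements and make no claim about running time.

**Index Terms:** Compressive sensing, adaptive sampling, orthonormal basis, cartoon images, sample complexity.

## I. INTRODUCTION

An MRI scanner measures Fourier coefficients in sequence, so later frequencies can be chosen in the light of earlier values. Whether this freedom substantially reduces the number of measurements is a basic question for compressive sensing (CS).

We consider an unknown image $x\in L^2(\mathbb T)$ on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$ and a prescribed orthonormal basis $\Phi=\{\phi_j\}$. A measurement returns one coefficient $\langle x,\phi_j\rangle$. Existing ways of choosing the indices fall into three groups.

(a) **Fixed** sampling uses a distribution that does not depend on the individual image. Its guarantees involve the coherence between $\Phi$ and a sparsifying system [2], [3], [4].

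(b) **Oracle** sampling uses the support of the unknown signal [1], [5], [6]. In particular, Zhou, Zhang and Liang [1] sample according to a $\pi$-coherence, whose first term is the energy $\|P_\Pi\phi_j\|^2$ of a measurement in the signal subspace $\Pi$.

(c) **Multi-phase** sampling replaces the oracle by an estimate from earlier phases [1], [6], [7]. The MRI experiments in [1] improve on fixed sampling with only two phases.

These works give no sample complexity for (c). They also leave open whether a better fixed pattern, with a better decoder, could do equally well. We settle both questions for stable recovery in a classical model of images with edges [8], [9].

### A. Main Contributions

We show that multi-phase sampling removes the dependence on the measurement basis. For $C^\beta$ cartoons with separated edges of non-vanishing contrast, $O(\delta^{-2/\beta})$ measurements in any orthonormal basis give stable recovery at level $\delta$. This is optimal, and it involves neither a coherence parameter nor a logarithm.

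We show that fixed Fourier sampling needs $\Theta(\delta^{-2})$ measurements for the same task, however large $\beta$ is. Adaptivity therefore divides the exponent by $\beta$.

For the standard case $\beta=2$, we find the optimal Fourier exponent for every fixed number of phases.

| Phases | $1$ | $2$ | $3$ | fixed $P$ | $O(\log(1/\delta))$ |
|---|---|---|---|---|---|
| Exponent of $1/\delta$ | $2$ | $6/5$ | $22/21$ | $1+3/(4^P-1)$ | $1$ |

The second phase closes four fifths of the gap in the exponent. No fixed number of phases closes all of it.

### B. Related Work

With unrestricted linear measurements, non-adaptive CS is already nearly optimal for cartoons [10]. For unperturbed Fourier data, Kutyniok and Lim [11] obtained nearly optimal non-adaptive rates on a subclass of cartoons whose shearlet coefficients are almost evenly spread over directions. Alberti, Felisi and Güleken [12] compare coherence-based Fourier sampling estimates for wavelets and shearlets. Piecewise smooth functions of one variable are treated in [13].

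Davenport et al. [7] study adaptive selection from a fixed ensemble for sparse vectors in Gaussian noise. For noisy point samples, adaptivity is known to improve the rate for piecewise constant functions [14]. Fourier measurements cannot be aimed at an edge in that way. We know of no earlier polynomial separation, or tight trade-off in the number of phases, for Fourier sampling of cartoons.

Several ingredients are borrowed. Sampling by $\|P_V\phi_j\|^2$ is leverage score sampling [15]. The update in Algorithm 1, a sampled projection followed by a return to the model class, has the form studied by Gruhlke, Nouy and Trunschke [16]. Coarse-to-fine linearization of images with edges appears in [17]. Our frequency sectors follow the construction of curvelets [18], and each sector is decoded by a standard CS argument [19], [20].

### C. Organization and Notations

Section II gives the model, Section III the theorems, and Section IV the schemes. Section V concludes, and the appendices contain the proofs.

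We write $\|\cdot\|$ for the $L^2$ norm, $P_V$ for the orthogonal projection onto $V$, $e(t)=\exp(2\pi it)$, and $\ell=\log(1/\delta)$. The Fourier basis is $\{e(\xi\cdot y)\}_{\xi\in\mathbb Z^2}$, with coefficients $\hat x(\xi)$. The $C^\beta$ norm is the largest sup norm of a derivative of order at most $\beta$. Implicit constants may depend on the parameters $A,\beta,P,\kappa$ below, but never on $\delta$ or $\Phi$. Throughout, $\delta$ is sufficiently small.

## II. SIGNAL MODEL AND CORRECTION SPACES

Fix an integer $\beta\ge2$ and a constant $A\ge3(2\pi)^\beta$.

**Definition 1** (Cartoons). *The class $\mathcal C$ consists of the functions $f=f_0+f_1\mathbf 1_{\{F>0\}}$ on $\mathbb T$ such that $F$ is real, the $C^\beta$ norms of $f_0,f_1,F$ are at most $A$, and*
$$|F|+|\nabla F|\ge1\ \text{ on }\mathbb T,\qquad |f_1|\ge1\ \text{ on }\Gamma_f:=\{F=0\}.$$

The first condition keeps the edges smooth and apart. The second keeps their contrast away from zero. The edge set may have several components and may contain straight pieces. For a cartoon $g$ we denote the corresponding functions by $g_0,g_1,G$.

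**Definition 2** (Stable scheme). *A $P$-phase scheme chooses the indices of each phase from a random seed and the values measured in earlier phases. It uses at most $n$ measurements on every input and returns $x^\#$. It is $(\delta,\kappa)$-stable if*
$$\mathbb P(\|x^\#-x\|\le\kappa\delta)\ge2/3\quad\text{for every }x\text{ with }\operatorname{dist}(x,\mathcal C)\le\delta .$$

The scheme in [1] samples according to the subspace occupied by the current estimate. We use a subspace that also approximates all plausible corrections to that estimate.

**Definition 3** (Correction space). *Let $g\in\mathcal C$ and $\varepsilon\in(0,1]$, and let $\eta>0$ be small. Cut $\mathbb R$ into intervals $J$ at the points $0$ and $\pm\varepsilon(1+\eta)^i$, $i\ge0$. Put $t_J=\max(\varepsilon,\inf_{t\in J}|t|)$, and let $h_J$ be the largest power of two not exceeding $\eta\min(t_J,\sqrt\varepsilon)^{1/\beta}$. A cell is a set $Q\cap G^{-1}(J)$, where $Q$ is a dyadic square of side $h_J$. The space $V(g,\varepsilon)$ consists of the functions that are polynomials of degree less than $\beta$ on each cell.*

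The cells follow the estimated edge and become thinner as they approach it.

**Proposition 1.** *The space $V=V(g,\varepsilon)$ has dimension at most $C_\eta\varepsilon^{-1/\beta}$. With $C$ independent of $\eta$,*
$$\operatorname{dist}(f,V)^2\le C\big(\eta\|f-g\|^2+\varepsilon\big)\qquad\text{for all }f\in\mathcal C.\tag{1}$$

*Proof.* See Appendix A. □

## III. MAIN RESULTS

### A. Performance Guarantee in Every Basis

**Theorem 1.** *For every orthonormal basis $\Phi$, Algorithm 1 uses $O(\ell)$ phases and $O(\delta^{-2/\beta})$ measurements. For every $x\in L^2(\mathbb T)$,*
$$\mathbb E\|x^\#-x\|^2\lesssim\delta^2+\operatorname{dist}(x,\mathcal C)^2 .$$
*In particular, it is $(\delta,\kappa)$-stable for some $\kappa=\kappa(A,\beta)$.*

*Proof.* See Appendix A. □

### B. Complexity and the Number of Phases

Put
$$e_P=1+\frac3{4^P-1}.$$

**Theorem 2.** *Let $\Phi$ be the Fourier basis. For a constant $\kappa$ independent of $\delta$, there are $(\delta,\kappa)$-stable schemes with*

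1. *one phase and $O(\delta^{-2})$ measurements, for every $\beta$;*
2. *$P$ phases and $O(\delta^{-e_P}\ell^{18})$ measurements, for $\beta=2$ and every fixed $P$.*

*Proof.* See Appendix B. □

The exponent has the following informal explanation. Data at frequency $R$ locate an edge to within $\delta/\sqrt R$. For a $C^2$ edge, this gives its direction to within $\sigma=(\delta^2/R)^{1/4}$. The next phase can confine $m$ samples to cones of aperture $\sigma$, where they reach frequency $m/\sigma$. The first phase reaches $R=m$, and the last must reach $R=\delta^{-2}$. Solving this recursion gives $m=\delta^{-e_P}$.

### C. Necessary Conditions

**Theorem 3.** *Fix any $\kappa\ge1$, and let a $(\delta,\kappa)$-stable scheme use $n$ measurements.*

1. *In every basis and with any number of phases, $n\gtrsim\delta^{-2/\beta}$.*
2. *In the Fourier basis with one phase, $n\gtrsim\delta^{-2}$ for every $\beta$.*
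3. *In the Fourier basis with a fixed number $P$ of phases and $\beta=2$, $n\gtrsim\delta^{-e_P}\ell^{-2P-5}$.*

*Parts 2 and 3 hold even if stability is required only within distance $\delta$ of binary cartoons.*

*Proof.* See Appendix C. Part 3 uses an edge with $P$ nested generations of teeth. Each generation stays invisible until the random slope and spacing of the preceding one are known. □

### D. Robustness to Noise

The perturbation $x-f$ is arbitrary, but it is fixed before the scheme makes its random choices. It can represent texture, model error, or noise with total energy at most $\delta^2$ over the whole basis. The noise model of [1] bounds only the energy at the sampled indices. Our lower bounds apply to that larger class, while our upper bounds require the total bound.

The Fourier lower bounds use the perturbation to erase the low-frequency trace of a small edge displacement. They make no assertion about noiseless samples of exact cartoons.

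## IV. MULTI-PHASE SAMPLING SCHEMES

Both schemes search over $\mathcal C$. To make the choices measurable, we take the first suitable element of a fixed countable dense subset.

**Algorithm 1: Sampling in an arbitrary basis.** Fix a small constant $\eta$ and start from $g=0$. In phase $k=1,\dots,\lceil2\log_2(1/\delta)\rceil$:

1. Set $\varepsilon=2^{-k}$, $V=V(g,\varepsilon)$ and $\pi_j=\|P_V\phi_j\|^2/\dim V$.
2. Measure $n_k=\lceil\dim V/\eta\rceil$ independent indices $j_i\sim\pi$, and form
$$\bar g=g+\frac1{n_k}\sum_{i}\frac{\langle x-g,\phi_{j_i}\rangle}{\pi_{j_i}}P_V\phi_{j_i}.$$
3. Replace $g$ by some $g^+\in\mathcal C$ with $\|g^+-\bar g\|\le\operatorname{dist}(\bar g,\mathcal C)+\sqrt\varepsilon$.

Output the last $g$.

**Frequency windows.** Now let $\beta=2$, $P\ge2$ and $m=\lceil\delta^{-e_P}\rceil$. Choose powers of two $K\in[\ell^3,2\ell^3)$ and $M\in[Km,2Km)$. Scales $R$ are powers of two, and directions $\theta$ lie in $\mathbb R/\pi\mathbb Z$.

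Take nonnegative even Gevrey cutoffs (Appendix E) $w$ and $v$, supported in $\{1/2\le|t|\le2\}$ and $[-1,1]$. Choose them so that $\sum_Rw(t/R)^2=1$ for $t\ne0$ and $\sum_{j\in\mathbb Z}v(t-j)^2=1$. We use three kinds of windows.

- A *sector* at scale $R\ge16M$ is $W(\xi)=w(|\xi|/R)v_W(\theta(\xi))$. Here $v_W(\theta)=v((\theta-\theta_W)/\alpha)$, $\alpha=\pi M/R$, and $\theta_W$ is a multiple of $\alpha$. Let $I_W$ be the arc of radius $3\alpha$ about $\theta_W$.
- A *ring* at scale $\delta^{-1/2}\le R<16M$ is $W(\xi)=w(|\xi|/R)$.
- One nonnegative *low-pass* window completes the identity $\sum_WW^2=1$.

Let $x_W$ be the function with Fourier coefficients $W\hat x$. To *decode $W$ with budget $k$* is to compute an estimate $x_W^\#$ by the sparse recovery procedure of Lemma 3.

Let $\mu$ be a measure on directions, and write $I^\sigma$ for the $\sigma$-neighborhood of an arc $I$. To *scan scale $R$ with $(\mu,\sigma)$* is to decode every sector at that scale with budget $\lfloor C_1K^2m\,\mu(I_W^\sigma)\rfloor$.

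Finally, let $\mu_g(I)$ be the length of the part of $\Gamma_g$ whose normal direction lies in $I$. Let $\mu_0$ be the uniform measure with total mass $\sup_{f\in\mathcal C}|\Gamma_f|$. The constants $1\ll C_1\ll C_2\ll C_3$ depend only on $A$.

**Algorithm 2: Fourier sampling in $P$ phases.**

*Low scales, in phase 1.* Measure the low-pass window in full. Decode each ring with budget $\lceil C_1KR\rceil$. Scan each scale $16M\le R\le16K^2M$ with $(\mu_0,\pi)$.

*High scales.* For each scale $R^*\in(16K^2M,\delta^{-2}]$, perform a separate run. All runs proceed in parallel. Put $R'=R^*/K^2$, $L_p=C_3^p\delta^2R'$, $R_1=16M$, and
$$\sigma_p=(R_pR')^{-1/4},\qquad R_{p+1}=\text{the least power of two}\ge\min(R',M/\sigma_p).$$
Start from $(\mu,\sigma)=(\mu_0,\pi)$. In phase $p=1,\dots,P-1$:

1. Scan scale $R_p$ with $(\mu,\sigma)$.
2. Find $g\in\mathcal C$ and a set $\mathcal B$ of sectors at that scale satisfying (2). Take $g=0$ if there is no such pair.
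$$\sum_{W\in\mathcal B}\mu(I_W^\sigma)\le C_2L_{p-1},\qquad\sum_{W\notin\mathcal B}\|g_W-x_W^\#\|^2\le C_2\delta^2.\tag{2}$$
3. Set $(\mu,\sigma)=(C_3\mu_g,C_3\sigma_p)$.

In phase $P$, scan scale $R^*$ with $(\mu,\sigma)$. Keep only these last estimates from the run.

*Output* $x^\#=\sum_W(x_W^\#)_W$, taking $x_W^\#=0$ at scales above $\delta^{-2}$.

## V. CONCLUSION

For stable recovery of cartoons with separated edges of non-vanishing contrast, multi-phase sampling is polynomially better than every fixed Fourier pattern. With logarithmically many phases it is optimal in every orthonormal basis. For $C^2$ cartoons, the optimal Fourier exponent with $P$ phases is $1+3/(4^P-1)$.

We have not determined the exponents for $\beta>2$ and fixed $P\ge2$. Efficient decoding, junctions, fading edges, independent noise on each measurement, and sampling along trajectories also lie outside these results.

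## APPENDIX A: PROOFS OF PROPOSITION 1 AND THEOREM 1

Put $d_f=\min(\operatorname{dist}(\cdot,\Gamma_f),1)$. Definition 1 and the implicit function theorem give the following facts, uniformly over $\mathcal C$.

- We have $|F|\asymp d_f$. The set $\Gamma_f$ is a union of closed curves of diameter $\gtrsim1$ and total length $O(1)$. Their arclength parametrizations have bounded $C^\beta$ norms.
- For some $r_0\asymp1$, the normal map $(z,t)\mapsto z+t\mathbf n(z)$ is injective on $\Gamma_f\times[-r_0,r_0]$, with Jacobian $\asymp1$.
- A disc of radius $r\le r_0$ contains length $O(r)$ of $\Gamma_f$. If its center is on $\Gamma_f$, then within the disc $\{F>0\}$ differs from the tangent half-plane only at distance $O(r^2)$ from the tangent line.

Also $\|f(\cdot+h)-f\|^2\lesssim|h|$. Averaging over $|h|\le1/X$ gives
$$\sum_{|\xi|>X}|\hat f(\xi)|^2\lesssim1/X.\tag{3}$$

**Lemma 1.** *For $f,g\in\mathcal C$, we have $\int_{\Gamma_f}d_g\,ds\lesssim\|f-g\|^2$.*

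*Proof.* Let $z\in\Gamma_f$, and consider the normal segment $|t|<\min(d_g(z),c)$. There $g$ is Lipschitz, while $f$ is Lipschitz on each half and jumps by at least $1$. For small $c$, we get $|f-g|\ge1/4$ on one half. Integrate in normal coordinates. □

*Proof of Proposition 1.* At most $O((t_J+h_J)/h_J^2)$ squares meet $G^{-1}(J)$. This is $O_\eta(t_J^{-1/\beta})$ if $t_J\le\sqrt\varepsilon$, and $O_\eta(t_J\varepsilon^{-1/\beta}+\varepsilon^{-1/(2\beta)})$ otherwise. Summing over $\varepsilon\le t_J\lesssim1$ gives the dimension bound.

Call a cell *mixed* if $\mathbf 1_{\{F>0\}}$ is not constant on it. On every other cell, Taylor's theorem approximates $f$ uniformly to within $O(h_J^\beta)=O(\sqrt\varepsilon)$. It remains to bound the area of the mixed cells. Put $T(z)=|G(z)|+\varepsilon$.

Let $y,y'$ lie in one cell, with different values of $\mathbf 1_{\{F>0\}}$. If $t_J\le1/4$, then $G$ and one coordinate form a bi-Lipschitz chart near $y$. The two points are therefore joined inside $G^{-1}(J)$ by a path of length $O(h_J)$. If $t_J>1/4$, join them by a segment, on which $G$ varies by $O(\eta)$. Either path contains a point $z\in\Gamma_f$ with $T(z)\asymp t_J$, so
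$$|y-z|\lesssim\eta T(z)^{1/\beta},\qquad|G(y)-G(z)|\lesssim\varepsilon+\eta T(z).\tag{4}$$

For $T=2^i\varepsilon$, $i\ge0$, put $h=\eta T^{1/\beta}$ and $a=\varepsilon+\eta T$. Use the metric
$$\max\big(|y-y'|/h,\ |G(y)-G(y')|/a\big).$$
Take a maximal $1/2$-separated subset of $\{z\in\Gamma_f:T\le T(z)<2T\}$. By (4), balls of radius $O(1)$ about its points cover the corresponding points $y$. Each ball has area $O(ha)$. This follows from the chart if $|G|\le1/2$ at its center, and from $a\gtrsim h$ otherwise.

The concentric open balls of radius $1/4$ are disjoint, and $T(\cdot)\asymp T$ on them. Let $D(s)$ be the value of $G$ along $\Gamma_f$. The curve leaves each such ball, so the integral of $a+h|D'|$ over its part in the ball is at least $ha/4$. Summing over the balls and over $T$ bounds the mixed area by a constant times
$$\int_{\Gamma_f}\big(\varepsilon+\eta T(z)+\eta T(z)^{1/\beta}|D'|\big)ds\ \lesssim\ \varepsilon+\eta\int_{\Gamma_f}\big(|D|+|D'|^{\beta/(\beta-1)}\big)ds.$$
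Here we used Young's inequality. By (E1) and Lemma 1, the last integral is $O(\|f-g\|^2)$. □

**Lemma 2.** *Suppose that $V$ satisfies (1), that $\pi_j\ge\|P_V\phi_j\|^2/\Lambda$, and that at least $\Lambda/\eta$ indices are drawn. Then the update of Algorithm 1 satisfies, for every $f\in\mathcal C$,*
$$\mathbb E\|g^+-f\|^2\le C\big(\eta\|g-f\|^2+\varepsilon+\|x-f\|^2\big),$$
*with $C$ independent of $\eta$.*

*Proof.* Parseval's identity gives $\mathbb E\bar g=g+P_V(x-g)$ and $\mathbb E\|\bar g-\mathbb E\bar g\|^2\le\eta\|x-g\|^2$. Moreover,
$$\mathbb E\bar g-f=P_V(x-f)-(I-P_V)f+(I-P_V)g.$$
Apply (1) to both $f$ and $g$, and use $\|g^+-f\|\le2\|\bar g-f\|+\sqrt\varepsilon$. □

*Proof of Theorem 1.* Choose $\eta$ with $C\eta\le1/4$. By induction, the estimate after phase $k$ satisfies $\mathbb E\|g-f\|^2\lesssim2^{-k}+\|x-f\|^2$. The triangle inequality and the infimum over $f$ give the error bound. The number of measurements is $O(\sum_k2^{k/\beta})=O(\delta^{-2/\beta})$. Markov's inequality gives stability. □

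## APPENDIX B: PROOF OF THEOREM 2

**Part 1.** We run Algorithm 1 with different spaces, for which $\pi$ can be fixed in advance.

Start from the dyadic grid whose side $h_0$ is the largest power of two not exceeding $\eta\sqrt\varepsilon$. Repeatedly split every square of side $h>\varepsilon$ whose distance to $\Gamma_g$ is at most $h/\eta$. Let $V$ consist of the functions that are constant on the final squares.

A final square containing $z$ has side at most $\max(\varepsilon,\eta d_g(z))$. Since $d_g$ is $1$-Lipschitz, the squares meeting $\Gamma_f$ lie in a normal tube about $\Gamma_f$ of width $O(\varepsilon+\eta d_g)$. On the other squares, $f$ oscillates by $O(\sqrt\varepsilon)$. Lemma 1 now gives (1).

There are at most $a_{h_0}=h_0^{-2}$ final squares of side $h_0$. There are at most $a_h=C/(\eta h)$ of each side $h$ with $\varepsilon/2<h<h_0$. For a square $Q$ of side $h$, the distribution $\lambda_h(\xi)=|\widehat{\mathbf 1_Q}(\xi)|^2/|Q|$ does not depend on the position of $Q$. Lemma 2 therefore applies with
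$$\Lambda=\sum_ha_h=O_\eta(1/\varepsilon),\qquad\pi=\Lambda^{-1}\sum_ha_h\lambda_h.$$
This distribution does not depend on $g$. All batches can thus be measured in one phase, at total cost $O(\delta^{-2})$. □

**Part 2.** The case $P=1$ is part 1, so let $P\ge2$. Fix $f\in\mathcal C$ with $\|x-f\|\le2\delta$. A quantity is *negligible* if it is $O(\delta^N)$ for every $N$. In the following lemmas, all scales are at most $\delta^{-2}$.

We first attach a spatial grid to each window. Suppose that a sector has direction within $\pi/4$ of the vertical; otherwise exchange the axes. Each horizontal line meets its support within an interval of length $O(M)$. Hence reduction modulo $(n_1,n_2)$ is injective on its integer frequencies, for suitable $n_1\asymp M$ and $n_2\asymp R$. For a ring, take $n_1=n_2=8R$.

The values of $x_W$ on the $n_1\times n_2$ grid have mean square $\|x_W\|^2$. Each of their discrete Fourier coefficients costs at most one measurement. Let $s_k(x_W)$ be the distance, in root mean square, from this grid vector to the $k$-sparse vectors.

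The next four lemmas are proved in Appendix D.

**Lemma 3** (Decoding). *With $O(k\ell^5)$ non-adaptive measurements, one can produce $x_W^\#$ such that $\|x_W^\#-x_W\|\lesssim s_k(x_W)$ with probability at least $1-\delta^3$.*

**Lemma 4** (Sparsity). *There is a function $\tilde f$ with $\|f-\tilde f\|\lesssim\delta$ and the following property. For every sector $W$, the function $\tilde f_W$ is $O(1)$ everywhere, and is negligible at all but $O(K^2m\,\mu_f(I_W))$ grid points.*

**Lemma 5** (Location). *Let $g\in\mathcal C$, and let $\mathcal G$ be a set of sectors at scale $R$ with $\sum_{W\in\mathcal G}\|f_W-g_W\|^2\lesssim\delta^2$. Let $\Gamma'\subset\Gamma_f$ consist of the points whose direction lies in no $I_W$ with $W\notin\mathcal G$ at that scale. Then*
$$\int_{\Gamma'}\min(d_g,1/R)^2ds\lesssim\delta^2/R.$$

Call $\mu$ a *$(\sigma,L)$-envelope* if some $X\subset\Gamma_f$ of length at most $L$ satisfies
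$$|\{z\in\Gamma_f\setminus X:\theta(z)\in I\}|\le\mu(I^\sigma)\quad\text{for every arc }I.$$

**Lemma 6** (Direction). *Let $\sigma$ be small. If $d_g\le\sigma^2$ on $\Gamma_f$ outside a set of length $L$, then $C\mu_g$ is a $(C\sigma,3L)$-envelope.*

*One scan.* Let $\mu$ be a $(\sigma,L)$-envelope of bounded mass. A scan at scale $R$ costs
$$O\big(K^2m\ell^5(1+\sigma R/M)\big)\tag{5}$$
measurements. There are at most $1/\delta$ sectors, so all decodings succeed with probability at least $1-\delta^2$. Assume that they do.

Let $\mathcal B_f$ be the set of sectors with $\mu_f(I_W)>2\mu(I_W^\sigma)$. For such a sector, more than half of the edge with direction in $I_W$ belongs to $X$. The arcs $I_W$ have bounded overlap, so
$$\sum_{W\in\mathcal B_f}\mu(I_W^\sigma)\le\sum_{W\in\mathcal B_f}\mu_f(I_W)\lesssim L.\tag{6}$$

For $W\notin\mathcal B_f$, the budget covers the sparsity in Lemma 4. Thus $\|x_W^\#-x_W\|\lesssim\|(x-\tilde f)_W\|$ up to a negligible term, and
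$$\sum_{W\notin\mathcal B_f}\|x_W^\#-f_W\|^2\lesssim\delta^2.\tag{7}$$

For $W\in\mathcal B_f$, use $s_k(x_W)\le\|x_W\|$. Each grid point has weight $\asymp1/(MR)$, so Lemma 4 gives $\|\tilde f_W\|^2\lesssim K\mu_f(I_W)/R$ up to a negligible term. Summing over all sectors at this scale yields
$$\sum_W\|x_W^\#-x_W\|^2\lesssim\sum_W\|(x-\tilde f)_W\|^2+KL/R+\delta^{10}.\tag{8}$$

*Induction over phases.* Fix a run. We claim that after phase $p$, the current $\mu$ is a $(\sigma,L_p)$-envelope for the current $\sigma$. This is clear for $p=0$.

Assume the claim for $p-1$. By (6) and (7), the pair $(f,\mathcal B_f)$ satisfies (2) with slack. The algorithm therefore finds a pair $(g,\mathcal B)$. Lemma 5 applies to the sectors outside $\mathcal B\cup\mathcal B_f$. The envelope property, (2) and (6) give $|\Gamma_f\setminus\Gamma'|\lesssim L_{p-1}$.

Since $R_p\le R'$, we have $\sigma_p^2\le1/R_p$. Lemma 5 and Markov's inequality give
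$$|\{z\in\Gamma':d_g(z)>\sigma_p^2\}|\lesssim\frac{\delta^2}{R_p\sigma_p^4}=\delta^2R'\le L_{p-1}.$$
These constants do not depend on $C_3$. Lemma 6 completes the induction.

*Number of measurements.* Put $U=M\delta\ge\delta^{-3/(4^P-1)}$ and $\rho_p=R'/R_p$. Since $R'\le\delta^{-2}$,
$$\rho_1\le\delta^{-1}/U,\qquad\rho_{p+1}\le\max\big(1,\rho_p^{1/4}/U\big).$$
By induction,
$$\rho_p\le\max\Big(1,\big(\delta^{-1}U^{-(4^p-1)/3}\big)^{4^{1-p}}\Big),$$
and hence $R_P=R'$. We always have $\sigma_pR_{p+1}\le2M$, so the final scan satisfies $\sigma_{P-1}R^*\le2K^2M$.

By (5), every scan costs $O(K^4m\ell^5)$. This holds on every input, because $\mu$ always has bounded mass. There are $O(\ell)$ scans, for a total of $O(m\ell^{18})$. The rings and the low-pass window cost less. All decodings succeed with probability $1-o(1)$.

*Error.* Since $\sum_WW^2=1$, we have $\|x^\#-x\|^2\le\sum_W\|x_W^\#-x_W\|^2$. In a final scan, $KL_{P-1}/R^*\lesssim\delta^2/K$. In a low-scale scan, we may take $L=0$. Summing (8) over the $O(\ell)$ scales gives $O(\delta^2)$. The scales above $\delta^{-2}$ contribute $O(\delta^2)$ by (3).

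The kernel of a ring is even, has mean zero, and has absolute second moment $O(R^{-2})$. Its mass outside radius $K/R$ is negligible. Hence $|f_W|\lesssim R^{-2}$ except at the $O(KR)$ grid points within $K/R$ of $\Gamma_f$. The rings therefore contribute $O(\delta^2+\sum_{R\ge\delta^{-1/2}}R^{-4})=O(\delta^2)$. □

## APPENDIX C: PROOF OF THEOREM 3

**Part 1.** Take $N$ real orthonormal bumps $\psi_i$ with disjoint supports and $\|\psi_i\|_{C^\beta}\lesssim N^{(\beta+1)/2}$. Let
$$x=4\kappa\delta N^{-1/2}\sum_i\zeta_i\psi_i,$$
where the $\zeta_i$ are independent standard Gaussians. Clipping the $\zeta_i$ at a large constant changes $x$ by at most $\delta$, with probability at least $0.99$. The clipped function lies in $\mathcal C$ if $N\asymp\delta^{-2/\beta}$ with a small enough constant.

Suppose $n\le N/4$. Given the seed and the measurements, $(\zeta_i)$ is a translated standard Gaussian on an affine space of dimension at least $N/2$. Any ball of radius $\sqrt N/4$ has conditional probability $o(1)$. Thus $\mathbb P(\|x^\#-x\|\le\kappa\delta)=o(1)$, which contradicts stability. □

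For the remaining parts we construct a random pair of images, each within $\delta$ of $\mathcal C$, at distance more than $2\kappa\delta$. A stable scheme, run with the same seed, succeeds on both with probability at least $1/3$. It therefore cannot see identical data on both with probability greater than $2/3$.

For a $1$-periodic $\gamma$ with sufficiently small $C^\beta$ norm, put
$$f_\gamma(y)=\mathbf 1\{-1/2<y_2<\gamma(y_1)\},\qquad|y_2|\le1/2.$$
This belongs to $\mathcal C$. Indeed, take $F=-2\sin\big(2\pi(y_2-\chi(y_2)\gamma(y_1))\big)$, where the cutoff $\chi$ equals $1$ near $0$ and vanishes near $\pm1/2$.

Fix a smooth $S$, supported in $(-1/2,1/2)$, with $S(t)=t$ for $|t|\le1/4$. For a given frequency $\xi$, put $E(h)=\int_0^he(-\xi_2t)\,dt$. Then $|E'|=1$ and $|E(h)|\le\min(|h|,1/|\xi_2|)$. Write $\rho(t)=1/(1+|t|)$.

**Part 2.** Let $\tau$ be uniform on $[0,c]$ for a small $c$. Let $b\ge0$ be a nonzero smooth bump supported in $[-1/4,1/4]$. Put $\Delta=f_{\tau S+\varepsilon b}-f_{\tau S}$, with $\varepsilon\asymp\delta^2$ chosen so that $\|\Delta\|=(2\kappa+2)\delta$. With $\omega=\xi_1+\tau\xi_2$,
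$$\hat\Delta(\xi)=\int e(-\omega u)E(\varepsilon b(u))\,du.$$
Integration by parts gives $|\hat\Delta(\xi)|\lesssim\varepsilon\rho(\omega)$. Parseval's identity gives $\sum_{\xi_1}|\hat\Delta(\xi)|^2\lesssim\min(\varepsilon^2,\xi_2^{-2})$. Consequently the energy of $\Delta$ outside
$$U_\tau=\{\xi:\ \eta/\varepsilon\le|\xi_2|\le1/(\eta\varepsilon),\ |\omega|\le\eta^{-2}\}$$
is $O(\eta\varepsilon+\varepsilon^2)$. This is at most $\delta^2$ for a small constant $\eta$.

Let $\tilde\Delta$ retain only the coefficients in $U_\tau$. The images $f_{\tau S}$ and $f_{\tau S}+\tilde\Delta$ form the required pair. A fixed frequency lies in $U_\tau$ with probability $O(\varepsilon/\eta^3)$. A one-phase scheme therefore sees different data with probability $O(n\delta^2)$, which forces $n\gtrsim\delta^{-2}$. □

**Part 3.** *Construction.* For a small constant $c_1$, set
$$N_p=(c_1/\delta)^{(1-4^{-p})/(1-4^{-P})},\qquad0\le p\le P.$$
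Then $N_0=1$, $N_P=c_1/\delta$, and
$$\delta^2N_p^4/N_{p-1}\asymp\delta^{-e_P}.\tag{9}$$

Level $p$ has parameters $(\nu_p,\tau_p)$, all independent. We take $\nu_0=1$. For $p\ge1$, $\nu_p$ is a uniformly random prime in $[N_p,2N_p]$. The slope $\tau_p$ is uniform on $[c_2/N_p,2c_2/N_p]$.

Let $\langle t\rangle\in[-1/2,1/2)$ be the residue of $t$ modulo $1$, and put $b_p=2^{-p-2}$. Define
$$Z_p=\{z\in\nu_p^{-1}\mathbb Z/\mathbb Z:\ |\langle\nu_qz\rangle|\le b_p\text{ for all }q<p\},$$
$$\gamma_p(u)=\frac{\tau_p}{\nu_p}\sum_{z\in Z_p}S\big(\nu_p\langle u-z\rangle\big).$$
Each $\gamma_p$ has $C^2$ norm $O(c_2)$. For small $c_2=c_2(P)$, all the images $f^{(p)}=f_{\gamma_0+\dots+\gamma_p}$ therefore lie in $\mathcal C$. Put $\Delta_p=f^{(p)}-f^{(p-1)}$.

Every tooth sits on a straight part of all earlier levels. To see this, let $z\in Z_p$ and $q<p$. The nearest point $z_q\in\nu_q^{-1}\mathbb Z$ satisfies $|\langle\nu_{q'}z_q\rangle|\le2b_p\le b_q$ for $q'<q$, so $z_q\in Z_q$. Since $b_p+\nu_q/(2\nu_p)\le1/4$, we obtain
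$$\gamma_q(u)=\frac{\tau_q}{\nu_q}\langle\nu_qz\rangle+\tau_q(u-z)\qquad\text{for }|u-z|\le\frac1{2\nu_p}.\tag{10}$$

The ratios $\nu_q/\nu_{q-1}$ tend to infinity. By induction on $q$, the conditions defining $Z_P$ therefore hold on $\gtrsim\nu_{P-1}$ disjoint intervals of length $2b_P/\nu_{P-1}$. Thus $|Z_P|\gtrsim\nu_P$, and $\|\Delta_P\|^2=\int|\gamma_P|\gtrsim N_P^{-2}$, with a constant independent of $c_1$. Choose $c_1$ so that $\|\Delta_P\|\ge(2\kappa+2)\delta$.

**Lemma 7** (Hiding a level). *For $1\le p\le P$ there is a function $\tilde\Delta_p$, depending only on levels $0,\dots,p$, with $\|\tilde\Delta_p-\Delta_p\|=o(\delta)$ uniformly. For every $\xi$, and any fixed values of all levels other than $p-1$,*
$$\mathbb P\big(\widehat{\tilde\Delta_p}(\xi)\ne0\big)\lesssim\ell^{2P+5}\delta^{e_P}.$$

*Proof.* See Appendix D. □

*Indistinguishability.* Put $x^{(-1)}=0$ and $x^{(j)}=f^{(0)}+\tilde\Delta_1+\dots+\tilde\Delta_j$ for $j\ge0$. The images $x^{(P-1)}$ and $x^{(P)}$ form the required pair.

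Let $\Omega_p$ be the set of frequencies measured in the first $p$ phases on input $x^{(p-2)}$. It depends only on the seed and on levels up to $p-2$. By Lemma 7, outside an event of probability $O(n\ell^{2P+5}\delta^{e_P})$,
$$\widehat{\tilde\Delta_q}=0\text{ on }\Omega_p\qquad\text{for all }1\le p\le q\le P.\tag{11}$$

Assume (11). We claim that all inputs $x^{(j)}$ with $j\ge p-2$ lead to the same queries in the first $p$ phases. This is clear for $p=1$. If it holds for $p$, then by (11) all inputs with $j\ge p-1$ also receive the same answers. They therefore lead to the same queries in phase $p+1$.

Taking $p=P$ and using (11) once more, the scheme sees identical data on $x^{(P-1)}$ and $x^{(P)}$. Stability forces $n\ell^{2P+5}\delta^{e_P}\gtrsim1$. □

## APPENDIX D: PROOF OF TECHNICAL LEMMAS

Let $k_W$ be the inverse Fourier transform of a sector on $\mathbb R^2$, so that $x_W=k_W*x$. Let $\mathbf n_W$ be its direction and $\mathbf t_W$ the perpendicular unit vector. After rescaling these axes by $R$ and $M$, all sectors have uniformly bounded supports and Gevrey constants. By (E3),
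$$|k_W(y)|\lesssim RM\exp\Big(-c\sqrt{R|y\cdot\mathbf n_W|+M|y\cdot\mathbf t_W|}\Big).\tag{12}$$
The kernel has mean zero and bounded $L^1$ norm. The integral of $|k_W|$ over any line is $O(R)$, and its mass outside radius $1/m$ is negligible.

*Proof of Lemma 3.* For $k=0$, return zero. Otherwise let $u$ be the grid vector, and let $u_k$ be its best $k$-sparse approximation. Take the matrix $B$ of (E2) with $O(k\ell^4)$ rows.

We have $\mathbb E\|B(u-u_k)\|^2=\|u-u_k\|^2$. Hence, with probability at least $0.8$, both (E2) and $\|B(u-u_k)\|\le4\|u-u_k\|$ hold. A $k$-sparse least squares fit to $Bu$ then has error at most $17\|u-u_k\|$.

Repeat this $O(\ell)$ times. With probability at least $1-\delta^3$, most repetitions succeed. The estimate with least median distance to the estimates then has error $O(\|u-u_k\|)$. Restricting its discrete Fourier transform to the frequencies of the window cannot increase the error. □

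*Proof of Lemma 4.* Take a Gevrey partition of unity $\{\chi_q\}$, formed by translating one bump of width $O(1/m)$ along the grid of spacing $1/m$.

If the support of $\chi_q$ misses $\Gamma_f$, let $f_q$ be a constant equal to one value of $f$ there. Otherwise choose an edge point $z_q$ in the support, with tangent half-plane $H_q$, and put $f_q=f_0(z_q)+f_1(z_q)\mathbf 1_{H_q}$. Set $\tilde f=\sum_q\chi_qf_q$.

The function $\tilde f$ is bounded, and hence so is $\tilde f_W$. It differs from $f$ by $O(1/m)$ outside $O(m)$ sets of area $O(m^{-3})$. Thus $\|f-\tilde f\|\lesssim1/m\le\delta$.

The pieces with constant $f_q$ have negligible Fourier transform on the sector, where $|\xi|\ge Km$. For an edge piece, integrating first along the tangent $\mathbf t_q$ bounds the transform by $O(\exp(-c\sqrt{|\xi\cdot\mathbf t_q|/m}))$. If $\theta(z_q)$ is at least $2\alpha$ from $\theta_W$, then $|\xi\cdot\mathbf t_q|\ge M$ on the sector. Such pieces are also negligible.

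Each remaining $z_q$ is the midpoint of an edge arc of length $1/m$. The directions on this arc lie in $I_W$, because $\alpha\ge K/m$. These arcs have bounded overlap, so $O(m\,\mu_f(I_W))$ pieces remain.

For such a piece, (12) shows that the kernel has negligible mass outside a strip of width $O(K/R)$ parallel to $\mathbf t_q$. Farther than $O(K/R)$ from $\partial H_q$, we may therefore replace $f_q$ by a constant, with negligible error. Hence $(\chi_qf_q)_W$ is negligible outside a rectangle of size $O(1/m)\times O(K/R)$ along $\partial H_q$.

This rectangle meets $O(M/m)=O(K)$ grid columns. Its normal is within $3\pi/8$ of the column direction, so each column contributes $O(K)$ points. □

*Proof of Lemma 5.* Put
$$\Psi(t)=\int w(s)\frac{\sin2\pi st}{2\pi s}\,ds.$$
This function is odd and real analytic, vanishes at infinity, and has $\Psi'(0)>0$. We first show that, for bounded $b$, $|\lambda|\le1$ and $u\in\mathbb R$,
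$$\|\Psi(t)-b\Psi(u+\lambda t)\|_{L^2(-1,1)}\gtrsim\min(|u|,1).\tag{13}$$

Suppose that the ratio of the two sides tends to zero along a sequence. Then $u$ stays bounded, so we may pass to a limit $(b,u,\lambda)$. The limit satisfies $\Psi(t)=b\Psi(u+\lambda t)$ on $\mathbb R$, with $b\lambda\ne0$. Thus $\Psi$ is odd about both $0$ and $u$, and so has period $2u$. This forces $u=0$. Along the sequence, the even part of the difference divided by $u$ then tends to $-b\Psi'(\lambda t)\not\equiv0$. This contradiction proves (13).

Next, let $H=\{y:(y-z^*)\cdot\mathbf n^*>0\}$ have normal direction $\theta^*$. The marginal of $k_W$ along $\mathbf n^*$ has Fourier transform $v_W(\theta^*)w(s/R)$. Therefore
$$k_W*\mathbf 1_H(y)=v_W(\theta^*)\Psi\big(R(y-z^*)\cdot\mathbf n^*\big).$$

Fix $z\in\Gamma'$ with normal $\mathbf n$. Choose a sector with $v_W(\theta(z))\ge1/\sqrt2$; it belongs to $\mathcal G$. We claim that, for $|t|\le1$,
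$$g_W(z+t\mathbf n/R)=b\Psi(u+\lambda t)+O(R/m^2),\tag{14}$$
where $|b|\lesssim1$, $|\lambda|\le1$ and $|u|=Rd_g(z)$.

If $d_g(z)>2/m$, then $g$ is Lipschitz on the effective support of the kernel. In that case (14) holds with $b=0$. Otherwise let $z^*$ be the nearest point of $\Gamma_g$, and let $H$ be its tangent half-plane. Within $O(1/m)$ of $z^*$, the function $g$ equals $g_0(z^*)+g_1(z^*)\mathbf 1_H+O(1/m)$ outside a strip of width $O(m^{-2})$. The strip carries kernel mass $O(R/m^2)$, which proves (14).

The same formula holds for $f$, with $u=0$, $\lambda=1$ and a coefficient of modulus at least $1/\sqrt2$. By (13),
$$R^2\min(d_g(z),1/R)^2\lesssim R\int_{-1/R}^{1/R}\sum_{W\in\mathcal G}|f_W-g_W|^2(z+t\mathbf n)\,dt+\frac{R^2}{m^4}.$$
Integrate over $\Gamma'$ in normal coordinates, and use $m^{-4}\le\delta^4\le\delta^2/R$. □

*Proof of Lemma 6.* Let $X_0$ be the exceptional set, and let $D(s)$ be the value of $G$ along $\Gamma_f$. Then $|D''|\lesssim1$, and $|D|\lesssim\sigma^2$ outside $X_0$.

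Suppose $|D'(s)|>C\sigma$ for a large $C$. Then $|D'|\ge C\sigma/2$ on $[s-\sigma,s+\sigma]$, so at least half of that interval lies in $X_0$. By Fubini's theorem, such points $s$ have total length at most $2L$. Add them to $X_0$ to form $X$.

For $z\notin X$, the nearest point $z^*\in\Gamma_g$ is within $\sigma^2$. Since $|\nabla G(z^*)|\ge1$ and $|D'|\lesssim\sigma$, the normal directions at $z$ and $z^*$ differ by $O(\sigma)$. If $\theta(z)\in I$, the disc of radius $2\sigma$ about $z$ therefore contains length at least $\sigma$ of $\Gamma_g$ with direction in $I^{C\sigma}$, after enlarging $C$.

Every disc of radius $2\sigma$ contains length $O(\sigma)$ of $\Gamma_f$. A second application of Fubini's theorem gives the envelope inequality. □

*Proof of Lemma 7.* We restrict attention to $|\xi|\le\delta^{-3}$ and $\xi_2\ne0$. The other coefficients of $\Delta_p$ have energy $O(\delta^3+N_1^{-4})=o(\delta^2)$. This follows from (3), (9) and the identity $\hat\Delta_p(\xi_1,0)=\hat\gamma_p(\xi_1)$.

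*A pointwise bound.* Put $\omega=\xi_1+\xi_2\sum_{q<p}\tau_q$, $\lambda_q=\xi_2\tau_q/\nu_q$, and
$$B_q(t)=\mathbf 1\{|\langle t\rangle|\le b_p\}\,e(-\lambda_q\langle t\rangle).$$
By (10),
$$\hat\Delta_p(\xi)=\int e\Big(-\frac{\omega t}{\nu_p}\Big)E\Big(\frac{\tau_pS(t)}{\nu_p}\Big)dt\ \cdot\ \frac1{\nu_p}\sum_{z\in\nu_p^{-1}\mathbb Z/\mathbb Z}e(-\xi_1z)\prod_{q<p}B_q(\nu_qz).$$
Integration by parts bounds the integral by $O(N_p^{-2}\rho(\omega/\nu_p))$.

Expand each $B_q$ in characters $e(kt)$ of the finite group $\nu_p^{-1}\mathbb Z/\mathbb Z$, using representatives with $|k+\lambda_q|\le\nu_p/2$. Its coefficients are normalized geometric sums, of size $O(\rho(k+\lambda_q))$. Summing over $z$ gives
$$|\hat\Delta_p(\xi)|\lesssim\frac{\rho(\omega/\nu_p)}{N_p^2}\sum_{k_0,\dots,k_{p-1}}\mathbf 1\Big\{\xi_1\equiv\sum_{q<p}k_q\nu_q\ (\mathrm{mod}\ \nu_p)\Big\}\prod_{q<p}\rho(k_q+\lambda_q).\tag{15}$$
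In particular, $\sum_{\xi_1}|\hat\Delta_p(\xi)|\lesssim N_p^{-2}\ell^{p+1}$ for every $\xi_2$.

*Thresholding.* Let $\tilde\Delta_p$ retain those coefficients in our range whose modulus exceeds
$$t(\xi)=\frac{\delta^2N_p^2}{\ell^{P+3}|\xi_2|}.$$
The energy discarded in row $\xi_2$ is $O(\delta^2\ell^{-2}/|\xi_2|)$. The sum over rows is $O(\delta^2/\ell)$, which proves the norm bound.

*Probability of retaining a coefficient.* Write $(\nu,\tau,N)=(\nu_{p-1},\tau_{p-1},N_{p-1})$, and fix all other levels. Since $|\lambda_{p-1}|\asymp|\xi_2|/N^2$, the terms of (15) with $k_{p-1}=0$ sum to $O(\ell^{p-1}N^2/(N_p^2|\xi_2|))$. By (9), their ratio to $t(\xi)$ is $O(\ell^{2P+2}N\delta^{e_P})=o(1)$.

For the other terms, fix $k_0,\dots,k_{p-2}$ and put $a=k_{p-1}\nu$. This is a nonzero integer with $|a|\le\delta^{-4}$, in a fixed residue class modulo $\nu_p$. Moreover,
$$\rho(k_{p-1}+\lambda_{p-1})\le2\rho\big((a+\xi_2\tau)/N\big).$$

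If $p\ge2$, then $N$ is a fixed positive power of $c_1/\delta$. Each such $a$ thus has $O(1)$ prime divisors in $[N,2N]$. That interval contains $\gtrsim N/\ell$ primes, so $\mathbb P(\nu\mid a)\lesssim\ell/N$. The same bound is trivial for $p=1$. Averaging over $\nu$ therefore bounds the sum over $k_{p-1}\ne0$ by $O((\ell/N)H(\xi_2\tau))$, where
$$H(y)=\sum_a\rho((a+y)/N)$$
and $a$ runs over the residue class with $|a|\le\delta^{-4}$.

Now average over $y=\xi_2\tau$, which has density $O(N/|\xi_2|)$. Split its range into intervals of length $\nu_p$. On each interval, $\int H\lesssim N\ell$. Since $\omega$ is a translate of $y$, the suprema of $\rho(\omega/\nu_p)$ over these intervals sum to $O(\ell)$. Thus
$$\mathbb E\big[\rho(\omega/\nu_p)H(\xi_2\tau)\big]\lesssim N^2\ell^2/|\xi_2|.$$

The sum over $k_0,\dots,k_{p-2}$ contributes a factor $O(\ell^{p-1})$. The terms with $k_{p-1}\ne0$ therefore have total expectation $O(\ell^{p+2}N/(N_p^2|\xi_2|))$. By Markov's inequality and (9), they exceed $t(\xi)/2$ with probability
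$$O\Big(\frac{\ell^{2P+5}N}{\delta^2N_p^4}\Big)=O\big(\ell^{2P+5}\delta^{e_P}\big).\qquad\square$$

## APPENDIX E: STANDARD INEQUALITIES

**(E1) Gagliardo–Nirenberg inequality** [21]. On a circle of length $\asymp1$,
$$\|D'\|_{\beta/(\beta-1)}\lesssim\|D^{(\beta)}\|_\infty^{1/\beta}\|D\|_1^{1-1/\beta}+\|D\|_1.$$
Hence $\int|D'|^{\beta/(\beta-1)}\lesssim\int|D|$ whenever $\|D\|_{C^\beta}\lesssim1$.

**(E2) Restricted isometry** [20, Ch. 12]. Draw $n\ge Ck\log^4N$ rows independently and uniformly from the unitary Fourier matrix of an abelian group of large order $N$. Scale them by $\sqrt{N/n}$ to form $B$. With probability at least $0.9$, we have $\|Bu\|\ge\|u\|/2$ for all $2k$-sparse $u$.

**(E3) Gevrey cutoffs** [22]. We use compactly supported functions with $\|\partial^jh\|_\infty\le C^{|j|+1}(|j|!)^2$ for all multi-indices $j$. This class admits partitions of unity and is preserved by products and analytic changes of variables. Its members satisfy $|\hat h(\xi)|\lesssim\exp(-c\sqrt{|\xi|})$.
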